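\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}

\title{On the Size of Solutions of $p$-Order Cone Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $m$ linear inequalities, with integer coefficients of bit size $\tau$, over a single $p$-order cone in $\R^{n+1}$. Blanco, Magron and Mart\'inez-Ant\'on bounded the norm of a solution of a feasible system and the discrepancy of an infeasible one. We show how far these bounds can be improved. For every fixed rational $p>1$ other than $2$, and all large $m,n,\tau$, we construct feasible systems all of whose solutions have log-norm at least $\tau2^{\Omega(\min\{m,n\})}$, and infeasible systems whose discrepancy is correspondingly small. We also prove a sharper upper bound. For $\tau\ge\log n$, the worst-case log-norm is therefore $\tau2^{\Theta(\min\{m,n\})}$ whenever $m\ge n$ or the conjugate of $p$ is an integer, whereas it is $\Theta(\tau\min\{m,n\})$ for $p=2$. For $p=\frac r{r-1}$ with $r\ge6$, and $n,\tau$ large compared with $m$, we locate the base of the exponential between $\frac{r-3}2$ and $r-1$. Finally, for fixed $m$, the growth rate in $\tau$ is bounded independently of $n$ if and only if the conjugate of $p$ is an integer.

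\medskip\noindent\textbf{Keywords:} $p$-order cone, lower bounds, size of solutions, discrepancy, sums of powers.
\end{abstract}

\section{Introduction}

Constraints on $\ell_p$-norms arise in location, classification and robust optimization. They are modeled by the $p$-order cone
\[
\K_p^n=\{(x,z)\in\R^{n+1}:\norm{x}_p\le z\},
\]
where $p=\frac rs>1$ is a fraction in lowest terms. The $p$-order feasibility problem asks whether this cone meets a polyhedron given by $m$ inequalities with integer coefficients of bit size at most $\tau$. A numerical method for this problem needs two a priori estimates. One is a radius $R$ within which every feasible instance has a solution. The other is a lower bound on the \emph{discrepancy}, the least violation of the constraints of an infeasible instance.

Following the analysis of semidefinite programs by Porkolab and Khachiyan~\cite{PK}, Blanco, Magron and Mart\'inez-Ant\'on~\cite{BMM} obtained such estimates. With $\mu=\min\{m,n\}$, they proved that $\log R=\tau(rn)^{O(n\mu)}$ suffices in general and that $\log R=\tau(r\mu)^{O(\mu)}$ suffices when $p=\frac r{r-1}$ with $r$ even. They gave similar bounds for the discrepancy, and closed their paper by raising the question of sharpness.

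The classical examples do not answer this question. Khachiyan's system $t_{i+1}\ge t_i^2$ has only doubly exponential solutions (see~\cite{PK,PT}), but it uses a new cone for each squaring. Such a chain can be merged into one sum of squares~\cite{JP}, but convexity is then lost. The known results on a single nonlinear constraint point the other way. A polyhedron cut by one quadratic inequality has a point of polynomial size if it is nonempty~\cite{Vav}, which covers $p=2$. Slot, Steurer and Wiedmer~\cite{SSW} showed that a convex polynomial that is bounded below on a polyhedron has a minimizer of singly exponential norm. One might thus expect $\log R$ to be polynomial for a single $p$-order cone.

In this paper we show that this expectation fails for every rational $p\ne2$, and we give upper and lower bounds that are close to each other. Table~\ref{tab} lists the results for the radius. Each lower bound has a counterpart for the discrepancy. For fixed $p\neq 2$ and $m\ge n$, the exponential dependence on $n$ in~\cite{BMM} is necessary, while the factors $\log n$ and $\mu$ in the exponent are not. For $p=\frac r{r-1}$ and large $r$, the bases of our upper and lower bounds differ by a factor close to $2$. These orders, with $r$ of either parity, are also the only ones for which the growth rate in $\tau$ can be bounded in terms of $m$ and $p$ alone.

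\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
$p$ & Upper bound in~\cite{BMM} & Theorem~\ref{th:upper} & Lower bound\\
\hline\hline
$2$ & $\mu^{O(\mu)}$ & $O(\mu)$ & $\Omega(\mu)$ (Corollary~\ref{cor:orders})\\
\hline
$\frac r{r-1}$, $r\ge3$ & $(r\mu)^{O(\mu)}$, $r$ even & $O(\mu r^4(r-1)^\mu)$ & $2^{\Omega(\mu)}$ (Theorem~\ref{th:all})\\
 & & & $\frac12\left(\frac{r-3}2\right)^{m-3}$, $r\ge6$ (Theorem~\ref{th:base})\\
\hline
$\frac rs$, $r-s\ge2$ & $(rn)^{O(n\mu)}$ & $O(nr^4s^\mu(r-s)^n)$ & $2^{\Omega(\mu)}$ (Theorem~\ref{th:all})\\
 & $(r\mu)^{O(n)}$, $p$ even & & $\Omega(n)$ (Theorem~\ref{th:few})\\
\hline
\end{tabular}
\caption{Bounds on $(\log R)/\tau$ for $\tau\ge\log n$. Constants in the lower bounds depend on $p$. Theorem~\ref{th:all} needs $\mu,\tau$ large, Theorem~\ref{th:base} needs $m\ge4$ and $n,\tau\ge C(r)m$, and Theorem~\ref{th:few} needs $\tau$ large in terms of $n$.}\label{tab}
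\end{table}

The exponential lower bounds come from rational linear systems that touch $\K_p^n$ along exactly one ray, whose coordinates record a rapidly converging iteration. The difficulty is that the contact must be exact although the data are short. We obtain it from telescoping polynomial identities with positive coefficients. For general $p$ the identity lives on a sphere, and its proof uses $s\ne r-s$, that is, $p\neq2$. For $p=\frac r{r-1}$ it comes from writing a Chebyshev polynomial as an average of $r$th powers.

Section~\ref{sec:prelim} fixes the notation and collects our tools. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:two} treats systems with two cones, and Section~\ref{sec:app} applies the results to norm minimization. Section~\ref{sec:concl} describes the gaps that remain.

\section{Preliminaries}\label{sec:prelim}

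\paragraph{Notation.} Throughout, $p=\frac rs$ with coprime integers $r>s\ge1$, and $n\ge2$. We put
\[
\sigma=r-s,\qquad q=\frac r\sigma,\qquad \mu=\min\{m,n\}.
\]
Thus $q$ is the conjugate of $p$, it is an integer exactly when $\sigma=1$, and $p=2$ exactly when $s=\sigma$. Logarithms are in base $2$. Powers of vectors are taken coordinatewise, and $[t^k]v$ is the coefficient of $t^k$ in $v$.

\begin{definition}
An \emph{instance of size $(m,n,\tau)$} is a system
\begin{equation}\label{eq:F}\tag{${\bf F}_p$}
Fx+Gz\le H,\qquad (x,z)\in\K_p^n,
\end{equation}
where the entries of $F\in\Z^{m\times n}$ and $G,H\in\Z^m$ have bit size at most $\tau$. Its \emph{discrepancy at radius $\bar z\ge1$} is
\[
\theta(\bar z)=\min\{\theta: Fx+Gz\le H+\theta\mathbf 1,\ (x,z)\in\K_p^n,\ z\le\bar z\}.
\]
We denote by $R_p=R_p(m,n,\tau)$ the least positive integer such that every feasible instance of this size has a solution with $z\le R_p$. We denote by $\theta_p=\theta_p(m,n,\tau)$ the least value of $\theta(R_p)$ over the infeasible instances of this size.
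\end{definition}

By compactness, $\theta_p>0$. On the cone we have $z\le\norm{(x,z)}_2\le\sqrt{n+1}\,z$, so it makes little difference that we measure $z$ rather than the Euclidean norm. In~\cite{BMM} the discrepancy is taken at an upper estimate of $R_p$. Our infeasible examples have small discrepancy at every radius $\bar z\ge1$, so they apply to that definition too.

We use two known results. The first follows from the arithmetic B\'ezout inequality~\cite[Section~2.2]{KPS}, which bounds the sum of the Weil heights of the isolated zeros of a system, together with Liouville's inequality.

\begin{proposition}\label{prop:bezout}
Let $\xi\in\mathbb C^N$ be an isolated common zero of $N$ integer polynomials in $N$ variables, of degrees at most $d_1,\dots,d_N$ and with coefficients of bit size at most $b$. Then each nonzero coordinate of $\xi$ satisfies
$\bigl|\log|\xi_j|\bigr|=O\bigl(Nd_1\cdots d_N(b+\log N)\bigr)$, with an absolute constant.
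\end{proposition}

\begin{proposition}[Hilbert~\cite{Hil}]\label{prop:waring}
There is $W=W(r)$ such that every nonnegative integer is a sum of $W$ $r$th powers of nonnegative integers. Since $a/b=ab^{r-1}/b^r$, the same holds for nonnegative rationals.
\end{proposition}

The next lemma turns integral identities into finite rational ones. It is the convexity argument in Hilbert's proof of Proposition~\ref{prop:waring}; see also~\cite{Rez}.

\begin{lemma}\label{lem:cone}
Let $\mathcal G\subseteq\Q^N$ and $v\in\R^N$. Suppose that every nonzero linear functional that is nonnegative on $\mathcal G$ is positive at $v$. Then every rational vector in a neighborhood of $v$ is a nonnegative rational combination of at most $N$ elements of $\mathcal G$.

The hypothesis holds for $\mathcal G=\varphi(\Q^d)$ and $v=\E\,\varphi(b)$ if $\varphi$ is a polynomial map with rational coefficients whose image spans $\R^N$, the random vector $b\in\R^d$ has a density, and $\varphi(b)$ is integrable.
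\end{lemma}

\begin{proof}
By separation, $v$ is interior to the convex cone generated by $\mathcal G$. By Carath\'eodory's theorem, each point of this cone is a nonnegative combination of linearly independent elements of $\mathcal G$. The coefficients are rational if the point is. For the second statement, the composition of the functional with $\varphi$ is a nonzero nonnegative polynomial, so its expectation is positive.
\end{proof}

Both of our exponential lower bounds for one cone rest on the following observation.

\begin{lemma}\label{lem:ray}
Let $u\in\R^n$ be nonnegative, $x^*=u^s$ and $y^*=u^\sigma$. Consider a homogeneous system of at most $m-2$ linear inequalities in $(x,z)$ and a vector $c$, all with integer entries of bit size at most $\tau$. Suppose that:
\begin{enumerate}
\item[(a)] $(x^*,1)$ satisfies the system, and $y^{*T}x^*=1$;
\item[(b)] every solution of the system satisfies $y^{*T}x\ge z$;
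\item[(c)] $0<c^Tx^*\le\varepsilon$.
\end{enumerate}
Then the solutions of the system in $\K_p^n$ are the points $z(x^*,1)$ with $z\ge0$. Moreover, $R_p(m,n,\tau)\ge1/\varepsilon$ and $\theta_p(m,n,\tau)\le\varepsilon$.
\end{lemma}

\begin{proof}
By (a) we have $\sum_ju_j^r=1$, so $\norm{x^*}_p=\norm{y^*}_q=1$. A solution in the cone satisfies $y^{*T}x\ge z\ge\norm x_p$. The equality case of H\"older's inequality then gives $x=zx^*$.

Adding the inequality $c^Tx\ge1$ gives a feasible instance whose solutions all have $z\ge1/\varepsilon$. Adding instead $c^Tx\le0$ and $z\ge1$ gives an infeasible instance, which $(x^*,1)$ violates by at most $\varepsilon$.
\end{proof}

A construction with fewer than $n$ variables is padded with zero coordinates, and one with fewer than $m$ inequalities is padded with zero rows.

\section{Bounding Solutions and Discrepancies from Above}\label{sec:upper}

General results on semialgebraic sets~\cite{BR,JPT} already yield $\log R_p\le\tau r^{O(n)}$. To compare with our examples we need the base of the exponential, so we work directly with the optimality conditions. For integer $p$, these conditions were used in~\cite{NR} to compute algebraic degrees.

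\begin{theorem}\label{th:upper}
Let $B=\mu r^4s^\mu$ if $\sigma=1$, and $B=nr^4s^\mu\sigma^n$ otherwise. The following bounds hold with absolute constants.
\begin{enumerate}
\item A feasible instance has a solution with $z\le2^{O(B(\tau+\log n))}$. If its feasible set is bounded, every solution satisfies this bound.
\item An infeasible instance has $-\log\theta(\bar z)\le O(B(\tau+\log n+\log\bar z))$ for every integer $\bar z\ge1$.
\end{enumerate}
In particular, $\log R_p\le O(B(\tau+\log n))$ and $-\log\theta_p\le O(B^2(\tau+\log n))$.
\end{theorem}

\begin{proof}
Each of the numbers $\min z$, $-\max z$ and $\theta(\bar z)$ is an attained minimum
\[
t^*=\min\{t:(x,z,t)\in P,\ \norm x_p\le z\},
\]
where $P$ is given by $m+1$ integer inequalities. It suffices to show that if these have bit size at most $\tau$ and $t^*\ne0$, then $\bigl|\log|t^*|\bigr|=O(B(\tau+\log n))$.

Let $(x^*,z^*,t^*)$ be optimal. Delete the coordinates where $x^*$ vanishes, and change signs so that the remaining ones are positive. The active inequalities define an affine space $\A$, given by $k\le\mu+2$ independent equations $Ax+bz+ct=d$. By convexity, $t^*$ is also the minimum of $t$ over the points of $\A$ with $\norm x_p\le z$. We distinguish three cases.

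Suppose first that $(A\ b)$ has rank less than $k$. Then $t$ is constant on $\A$, and Cramer's rule gives $\bigl|\log|t^*|\bigr|=O(k(\tau+\log k))$.

Suppose next that $(0,0,t^*)\in\A$, so that $ct^*=d$. Then $c\ne0$, since otherwise $(0,0,t)\in\A$ for every $t$. Hence $t^*$ is a quotient of two entries of the data.

In the remaining case, the slices $\A_t=\{(x,z):(x,z,t)\in\A\}$ are translates of $L=\ker(A\ b)$ that move continuously with $t$, and $(x^*,z^*)\notin L$. They miss the cone for $t<t^*$, so $\A_{t^*}$ misses its interior. Thus $z^*=\norm{x^*}_p>0$, and the function $\Psi=\sum_jx_j^p-z^p$ has a local minimum on $\A_{t^*}$ at $(x^*,z^*)$. Every $(\xi,\zeta)\in L$ therefore satisfies $\sum_j(x_j^*)^{p-1}\xi_j=(z^*)^{p-1}\zeta$. By the Cauchy--Schwarz inequality,
\[
\sum_j(x_j^*)^{p-2}\xi_j^2\ge(z^*)^{p-2}\zeta^2,
\]
with equality only for multiples of $(x^*,z^*)$. So the Hessian of $\Psi$ is positive definite on $L$.

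By the holomorphic implicit function theorem, the nearby complex solutions of the Lagrange equations for $\Psi$ on $\A_t$ form a curve parametrized by $t$, which is real for real $t$. Along this curve $\Psi>0$ for $t<t^*$, so $t^*$ is an isolated zero of $\Psi$. The substitution $x=u^s$, $z=u_0^s$ is locally invertible. Hence $t^*$ is a coordinate of an isolated solution $(u,u_0,\lambda,t)$ of the square system
\[
Au^s+bu_0^s+ct=d,\qquad u^\sigma=A^T\lambda,\qquad u_0^\sigma=-b^T\lambda,\qquad \sum_{j\ge1}u_j^r=u_0^r.
\]
There are $O(n)$ equations, and the product of their degrees is at most $rs^{\mu+2}\sigma^{n+1}$. Proposition~\ref{prop:bezout} gives the claim for $\sigma\ge2$. If $\sigma=1$, we first eliminate $u$ and $u_0$. This leaves $k+1$ equations in $(\lambda,t)$, with degree product at most $rs^{\mu+2}$ and coefficients of bit size $O(r(\tau+\log n))$. The claim follows in the same way.
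\end{proof}

\begin{remark}
The term $\log n$ in part 2 is needed. The system $x_1\ge z\ge1$, $x_2+\dots+x_n\ge1$ is infeasible over $\K_p^n$. The point of the cone with $z=1$, $x_1=1-(n-1)^{1-p}$ and $x_2=\dots=x_n=\frac1{n-1}$ violates it by only $(n-1)^{1-p}$. Discrepancy bounds that are independent of $n$, such as the second one in~\cite[Theorem~3.6]{BMM}, should therefore be read with $\tau\ge\log n$.
\end{remark}

\section{Bounding Solutions and Discrepancies from Below}\label{sec:lower}

\subsection{Arbitrary rational orders}

The main result of the paper is the following.

\begin{theorem}\label{th:all}
For every rational $p>1$ with $p\ne2$ there are constants $c_p,C_p>0$ such that, whenever $m,n,\tau\ge C_p$,
\[
\log R_p(m,n,\tau)\ge\tau2^{c_p\mu}\qquad\text{and}\qquad-\log\theta_p(m,n,\tau)\ge\tau2^{c_p\mu}.
\]
\end{theorem}

The proof needs three lemmas. The first is where $p\ne2$ is used. Let $a=\min\{s,\sigma\}$ and $b=\max\{s,\sigma\}$, so that $a<b$ and $\gcd(a,b)=1$. Put $D=2$ if $a=1$, and $D=2b^2$ otherwise. Let $\mathcal V$ be the set of $v\in\Q[t]$ with $\deg v\le D$ and $v(0)=1$.

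\begin{lemma}\label{lem:signs}
For $2\le k\le aD$, the function $\pi_k(v)=[t^k]v^a\cdot[t^k]v^b$ takes both signs on $\mathcal V$.
\end{lemma}

\begin{proof}
If $k\le D$, let $v$ be the Taylor polynomial of order $k$ of $(1+t+ct^k)^{1/a}$, with $c\in\Q$. Then
\[
\pi_k(v)=c\left(\binom{b/a}{k}+\frac{b}{a}\,c\right).
\]
The binomial coefficient is nonzero, because either $b/a$ is not an integer, or $a=1$ and $k=2\le b$. Small values of $c$ thus give both signs.

If $k>D$, then $a\ge2$, and $d=\lceil k/a\rceil$ satisfies $2b<d\le D$. The polynomial $v_0=1+t+\dots+t^d$ has $\pi_k(v_0)>0$. For the other sign, write $k=(b-1)h+h'$ with $1\le h'\le b-1$. Then $h'<h\le d$. For a large integer $\ell$, let
\[
v=v_0-2t^{h'}+\ell t^h .
\]
Its only negative coefficient is that of $t^{h'}$. This term does not contribute to $[t^k]v^a$, since $h'+(a-1)d<a(d-1)<k$. Hence $[t^k]v^a>0$. On the other hand $k\ne bh$, so $[t^k]v^b=-b\ell^{b-1}+O(\ell^{b-2})<0$.
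\end{proof}

Let $\mathbb S$ be the unit sphere of $\R^3$, and let $\rho(X,Y)=X^TY$. We denote by $\CC$ the set of functions on $\mathbb S\times\mathbb S$ that are finite sums
\[
K(X,Y)=\sum_ju_j(X)^su_j(Y)^\sigma,
\]
where the $u_j$ are polynomials with rational coefficients that are positive on $\mathbb S$. Every positive rational is a sum of $r$th powers of positive rationals. So $\CC$ contains the positive rational constants and is closed under nonnegative rational combinations. If $\Phi:\mathbb S\to\mathbb S$ is a polynomial map with rational coefficients and $K\in\CC$, then $K^\Phi(X,Y):=K(\Phi(X),\Phi(Y))$ also belongs to $\CC$.

\begin{lemma}\label{lem:kernels}
There are rationals $\alpha_0,\beta_0,\beta_1$ such that $\alpha_0+\rho\in\CC$ and $\beta_0+\beta_1\rho-4\rho^2\in\CC$.
\end{lemma}

\begin{proof}
Let $\omega\in\R^3$ and $\gamma\in\R$ be standard Gaussian. For polynomials $f,g$ and $X,Y\in\mathbb S$, expansion in Hermite polynomials (see~\cite{Jan}) gives
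\[
\E\bigl[f(\omega^TX)g(\omega^TY)\bigr]=\sum_{k\ge0}\frac{\rho^k}{k!}\,\E f^{(k)}(\gamma)\,\E g^{(k)}(\gamma).
\]
For $v\in\mathcal V$ and rational $\eta>0$, let
\[
K_{v,\eta}(X,Y)=\E\bigl[v(\eta\,\omega^TX)^s\,v(\eta\,\omega^TY)^\sigma\bigr].
\]
This is a polynomial in $\rho$ of degree at most $aD$ with rational coefficients, and
\begin{equation}\label{eq:coef}
[\rho^k]K_{v,\eta}=k!\,\eta^{2k}\bigl(\pi_k(v)+O(\eta)\bigr)\qquad\text{as }\eta\to0 .
\end{equation}

Apply Lemma~\ref{lem:cone} to $\varphi(t)=(1,t,\dots,t^{rD})$. It gives a finitely supported distribution on $\Q$, with rational probabilities, that has the same moments as $\gamma$ up to order $rD$. Replacing the coordinates of $\omega$ by independent samples from this distribution does not change $K_{v,\eta}$. After this replacement $\omega$ is bounded, so $v(\eta\,\omega^TX)>0$ on $\mathbb S$ when $\eta$ is small. Hence $K_{v,\eta}\in\CC$ for each $v$ and all small rational $\eta>0$.

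Let $\mathcal G\subset\Q^{aD-1}$ consist of the vectors $([\rho^k]K_{v,\eta})_{2\le k\le aD}$ of these functions. No nonzero functional $(\lambda_k)$ is nonnegative on $\mathcal G$. Indeed, take the least $k$ with $\lambda_k\ne0$, use Lemma~\ref{lem:signs} to choose $v$ with $\lambda_k\pi_k(v)<0$, and let $\eta\to0$ in~\eqref{eq:coef}. By Lemma~\ref{lem:cone}, a nonnegative rational combination of the $K_{v,\eta}$ can therefore have any prescribed rational coefficients of $\rho^2,\dots,\rho^{aD}$. This proves the second claim.

For the first, take $K_{1+t,\eta}\in\CC$ and add such a combination to cancel its terms of degree at least $2$. We obtain $K=\alpha+\beta\rho\in\CC$. If $u_j$ are the polynomials in this representation of $K$, then
\[
4\beta=\sum_j\bigl(u_j(X)^s-u_j(-X)^s\bigr)\bigl(u_j(X)^\sigma-u_j(-X)^\sigma\bigr).
\]
Every term is nonnegative, and at least one of those coming from $K_{1+t,\eta}$ is positive. So $\beta>0$, and we divide by $\beta$.
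\end{proof}

The role of Khachiyan's squaring map is played by
\[
\Phi(X)=(2X_1X_2,\ 2X_1X_3,\ 1-2X_1^2).
\]
Up to the order and signs of its coordinates, this is the first column of the orthogonal matrix $2XX^T-I$. In particular, $\Phi$ maps $\mathbb S$ to itself.

\begin{lemma}\label{lem:telescope}
There are positive integers $\alpha,\Lambda$ such that $\kappa=\frac{\alpha+\rho}{\alpha+1}$ and $(\Lambda^r-1)\kappa-\kappa^\Phi$ belong to $\CC$.
\end{lemma}

\begin{proof}
Let $\Phi_2,\Phi_3:\mathbb S\to\mathbb S$ be the other two columns of $2XX^T-I$. Then
\[
\rho^{\Phi}+\rho^{\Phi_2}+\rho^{\Phi_3}=\operatorname{Tr}\bigl((2XX^T-I)(2YY^T-I)\bigr)=4\rho^2-1 .
\]
Add $\alpha_0+\rho^{\Phi_2}$ and $\alpha_0+\rho^{\Phi_3}$ to $\beta_0+\beta_1\rho-4\rho^2$. This shows that $\beta_2+\beta_1\rho-\rho^\Phi\in\CC$ for some rational $\beta_2$. Fix a positive integer $\alpha>\alpha_0$, so that $\kappa\in\CC$. We have
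\[
(\Lambda^r-1)(\alpha+\rho)-(\alpha+\rho^\Phi)=(\beta_2+\beta_1\rho-\rho^\Phi)+(\Lambda^r-1-\beta_1)(\alpha_0+\rho)+\beta_3,
\]
where the constant $\beta_3$ equals $(\alpha-\alpha_0)\Lambda^r+O(1)$. For large $\Lambda$, all three summands lie in $\CC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
In this proof $C$ denotes a constant that depends only on $p$. By Lemma~\ref{lem:telescope}, we can fix representations
\[
\kappa=\sum_{j=1}^{J_0}w_j(X)^sw_j(Y)^\sigma,\qquad
\kappa-\Lambda^{-r}\kappa^\Phi=\sum_{j=1}^{J}u_j(X)^su_j(Y)^\sigma,
\]
in which $J\ge J_0$ and $u_j=w_j/\Lambda$ for $j\le J_0$.

\emph{The orbit.} For an integer $M\ge8$, define points of $\mathbb S$ by
\[
X^{(0)}=\frac{(2M,\,2M,\,2M^2-1)}{2M^2+1},\qquad X^{(i+1)}=\Phi(X^{(i)}).
\]
Their first coordinates $\xi_i$ satisfy $\xi_0\le1/M$, $\xi_1\le2/M^2$ and $\xi_{i+2}=4\xi_{i+1}\xi_iX^{(i)}_3$. By induction, all coordinates of all $X^{(i)}$ are positive, and
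\begin{equation}\label{eq:orbit}
0<4\xi_i\le(4/M)^{2^{i/2}}.
\end{equation}

\emph{The linear system.} Let $N\ge1$. The vector $x$ consists of blocks $x_0,\dots,x_{N-1}\in\R^J$ and $x_N\in\R^{J_0}$. We associate with it the following functions on $\mathbb S$, which depend linearly on $x$:
\[
P_i=\sum_{j\le J}x_{ij}u_j^\sigma,\qquad \ell_i=\Lambda^r\sum_{j\le J_0}x_{ij}u_j^\sigma\quad(0\le i<N),\qquad \ell_N=\sum_{j\le J_0}x_{Nj}w_j^\sigma .
\]
We impose the identities
\begin{equation}\label{eq:system}
\ell_0=z\,\kappa(X^{(0)},\cdot),\qquad P_i=\ell_i-\Lambda^{-\sigma}\,\ell_{i+1}\circ\Phi\quad(0\le i<N).
\end{equation}
To write them as linear equations in $(x,z)$, reduce both sides modulo $Y_1^2+Y_2^2+Y_3^2-1$ and compare coefficients. Each identity gives at most $C$ homogeneous rational equations. Apart from those involving $X^{(0)}$, their coefficients belong to a finite set that depends only on $p$. So~\eqref{eq:system} amounts to at most $CN$ inequalities in at most $CN$ variables, with integer coefficients of bit size at most $2\log M+C$.

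\emph{The ray.} Let $u$ be the positive vector with coordinates $\Lambda^{-i}u_j(X^{(i)})$ in block $i<N$, and $\Lambda^{-N}w_j(X^{(N)})$ in block $N$. Let $x^*=u^s$ and $y^*=u^\sigma$. At $x=x^*$ we have
\[
\ell_i=\Lambda^{-si}\kappa(X^{(i)},\cdot),\qquad
P_i=\Lambda^{-si}\bigl(\kappa(X^{(i)},\cdot)-\Lambda^{-r}\kappa(X^{(i+1)},\Phi(\cdot))\bigr).
\]
Since $r=s+\sigma$, the point $(x^*,1)$ satisfies~\eqref{eq:system}. For any solution $(x,z)$ of~\eqref{eq:system}, the following sum telescopes:
\[
y^{*T}x=\sum_{i<N}\Lambda^{-\sigma i}P_i(X^{(i)})+\Lambda^{-\sigma N}\ell_N(X^{(N)})=\ell_0(X^{(0)})=z .
\]
In particular $y^{*T}x^*=1$. Conditions (a) and (b) of Lemma~\ref{lem:ray} thus hold.

The linear form $\ell_N(1,0,0)-\ell_N(-1,0,0)$ takes the value $2\Lambda^{-sN}\xi_N/(\alpha+1)$ at $x^*$. Clearing its denominators gives an integer vector $c$ of bit size at most $C$ with $0<c^Tx^*\le C\xi_N$. Finally, take $\log M=\lfloor\tau/3\rfloor$ and $N=\lfloor(\mu-2)/C\rfloor$. By~\eqref{eq:orbit}, condition (c) holds with
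\[
-\log\varepsilon=2^{N/2}(\log M-2)-\log C .
\]
For a suitable $c_p>0$, this is at least $\tau2^{c_p\mu}$ once $\mu$ and $\tau$ are large.
\end{proof}

\begin{corollary}\label{cor:orders}
Fix a rational $p>1$, and let $m,n,\tau$ be sufficiently large with $\tau\ge\log n$.
\begin{enumerate}
\item If $p=2$, then $\log R_p=\Theta(\tau\mu)$.
\item If $p\ne2$, and either $q$ is an integer or $m\ge n$, then $\log R_p$ and $-\log\theta_p$ are both $\tau2^{\Theta(\mu)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:upper} and~\ref{th:all}. For the lower bound in part 1, use the inequalities $x_1\ge2^{\tau-1}$ and $x_{j+1}\ge2^{\tau-1}x_j$ for $j<\mu$.
\end{proof}

\subsection{Orders with an integer conjugate}

For $p=\frac r{r-1}$, Theorem~\ref{th:upper} allows each additional inequality to multiply $\log R_p$ by about $r-1$. We now show that a factor of about $r/2$ is attained.

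\begin{theorem}\label{th:base}
Let $p=\frac r{r-1}$ with $r\ge6$, and let $e\ge\frac{r-3}2$ be the largest odd integer not exceeding $r/2$. There is $C=C(r)$ such that, for $m\ge4$ and $n,\tau\ge Cm$,
\[
\log R_p(m,n,\tau)\ge\tfrac12\tau e^{m-3}\qquad\text{and}\qquad-\log\theta_p(m,n,\tau)\ge\tfrac12\tau e^{m-3}.
\]
\end{theorem}

The model is the chain $\sum_i(t_{i+1}-t_i^{e})^2$ of~\cite{JP}. We need a version of it that, up to a constant, is a sum of $r$th powers of affine functions. Let $k=\lfloor r/2\rfloor$, and define polynomials in two variables $\xi,\zeta$ by
\[
\phi(\xi)=(1+\xi^2)^k,\qquad S=1+\xi^2+\zeta^2,\qquad g_0=\sum_{\substack{1\le j\le e\\ j\text{ odd}}}\binom kj\zeta^jS^{(e-j)/2}.
\]

\begin{lemma}\label{lem:cheb}
There is a positive integer $\Lambda$ such that, with $g=g_0-\xi^e/\Lambda$, both $\phi(\xi)$ and
\[
\Gamma(\xi,\zeta)=2S^{k-e}g^2+\phi(\xi)-\Lambda^{-r}\phi(\zeta)
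\]
are sums of $r$th powers of rational affine functions with positive constant terms.
\end{lemma}

\begin{proof}
Let $h=r-k-\frac12$, so that $\{k,h\}=\{\frac r2,\frac{r-1}2\}$. Take independent Gamma variables $\gamma_0,\gamma_1,\gamma_2$ of scale $1$ and shapes $h+1$, $\frac12$ and $k$. Let $b_1=\pm\sqrt{\gamma_1/\gamma_0}$ and $b_2=\pm\sqrt{\gamma_2/\gamma_0}$, with independent uniform signs. The vector $(b_1,b_2)$ has a density, and it has moments of order $r$ because $h+1>r/2$. We claim that
\begin{equation}\label{eq:cheb}
\E(1+b_1\xi+b_2\zeta)^r=\phi(\xi)\,T_k\Bigl(1+\frac{2\zeta^2}{1+\xi^2}\Bigr)=2S^{k-e}g_0^2+\phi(\xi),
\end{equation}
where $T_k$ is the Chebyshev polynomial of the first kind.

Write $(\cdot)_j$ for the rising factorial and $(\cdot)^{\underline j}$ for the falling factorial. By symmetry, only monomials $\xi^{2i}\zeta^{2j}$ with $l=i+j\le k$ occur on the left. We have
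\[
\E\,b_1^{2i}b_2^{2j}=\frac{(\frac12)_i(k)_j}{h^{\underline l}},\qquad r^{\underline{2l}}=4^lk^{\underline l}h^{\underline l},\qquad(2i)!=4^ii!\,(\tfrac12)_i .
\]
The coefficient of $\xi^{2i}\zeta^{2j}$ is therefore
\[
\frac{r^{\underline{2l}}}{(2i)!\,(2j)!}\,\E\,b_1^{2i}b_2^{2j}=\binom kj\binom{k-j}i\frac{(k)_j}{(\frac12)_j}.
\]
Summing over $i$ and using the expansion $T_k(1+2w)=\sum_j\binom kj\frac{(k)_j}{(1/2)_j}w^j$ gives the first equality in~\eqref{eq:cheb}. For the second, put $\sinh\vartheta=\zeta/\sqrt{1+\xi^2}$. Then use $T_k(1+2\sinh^2\vartheta)=1+2\sinh^2k\vartheta$ and $\sinh k\vartheta=\sum_{j\text{ odd}}\binom kj\sinh^j\vartheta\cosh^{k-j}\vartheta$.

The powers $(1+b_1\xi+b_2\zeta)^r$ span the polynomials of degree at most $r$. By Lemma~\ref{lem:cone}, every rational polynomial of degree at most $r$ close to~\eqref{eq:cheb} is a nonnegative rational combination of such powers with rational $b_1,b_2$. Proposition~\ref{prop:waring} lets us absorb the weights into the powers. As $\Lambda\to\infty$, the polynomial $\Gamma$ has degree at most $2k\le r$ and tends to~\eqref{eq:cheb}, which proves the claim for $\Gamma$. Setting $\zeta=0$ in a representation of~\eqref{eq:cheb} proves it for $\phi$.
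\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:base}]
Implied constants in this proof depend only on $r$. Let $N=m-3$, $\log M=\lfloor3\tau/4\rfloor$ and $t_0=1/M$, and let $t=(t_1,\dots,t_N)$ be variables. Then
\begin{equation}\label{eq:chain}
\bigl(2^r-\phi(t_0)\bigr)+\sum_{i<N}\Lambda^{-ri}\,\Gamma(t_i,t_{i+1})+\Lambda^{-rN}\phi(t_N)
=2^r+2\sum_{i<N}\Lambda^{-ri}(S^{k-e}g^2)(t_i,t_{i+1}).
\end{equation}
By Proposition~\ref{prop:waring}, the first bracket is a sum of $W$ $r$th powers of numbers in $[0,2]\cap\frac1M\Z$. By Lemma~\ref{lem:cheb}, the left side is then $\sum_j\ell_j(t)^r$ for a vector
\[
\ell(t)=f_0+t_1f_1+\dots+t_Nf_N
\]
of $O(N)$ affine functions. The entries of the $f_i$ are bounded and have a common denominator of size $O(M\Lambda^N)$. Consider the $m-2$ inequalities
\[
f_0^Tx\ge2z,\qquad f_i^Tx\ge0\quad(1\le i\le N).
\]
If $C$ is large, they involve at most $n$ coordinates of $x$ and have bit size at most $\tau$ after clearing denominators.

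We have $g_0(\xi,0)=0$, and $g_0(\xi,\zeta)\ge\zeta$ for $\zeta\ge0$. So for $\xi>0$ the polynomial $g(\xi,\cdot)$ has a root in $(0,\xi^e]$. Starting from $t_0^*=t_0$, we obtain a point $t^*$ with
\[
g(t_i^*,t^*_{i+1})=0\qquad\text{and}\qquad 0<t_i^*\le M^{-e^i}.
\]
Since $M$ is large, $u=\ell(t^*)/2$ is nonnegative. Let $x^*=u^{r-1}$ and $y^*=u$. At $t^*$, the right side of~\eqref{eq:chain} has value $2^r$ and zero gradient. Hence $y^{*T}x^*=1$ and $f_i^Tx^*=0$ for $i\ge1$, and so $f_0^Tx^*=2$. Moreover, every solution of the system satisfies
\[
2y^{*T}x=f_0^Tx+\sum_{i\ge1}t_i^*f_i^Tx\ge2z .
\]
This proves conditions (a) and (b) of Lemma~\ref{lem:ray}.

Let $\phi(\xi)=\sum_j(\alpha_j+\beta_j\xi)^r$ be the representation used for the last term on the left of~\eqref{eq:chain}. Summing over the corresponding coordinates gives
\[
\sum_j\beta_jx_j^*=\frac{(2\Lambda^N)^{1-r}}{r}\,\phi'(t_N^*),
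\]
which is positive and $O(t_N^*)$. After clearing denominators, condition (c) holds with $-\log\varepsilon=e^N\log M-O(1)\ge\frac12\tau e^N$.
\end{proof}

\subsection{Few linear constraints}

When $q$ is an integer, the factor $B$ in Theorem~\ref{th:upper} is bounded independently of $n$. No such bound exists for any other order. The proof cancels Taylor coefficients, as Qian and Wang~\cite{QW} did for signed sums of square roots. Here all terms but one must have the same sign.

\begin{theorem}\label{th:few}
Suppose that $q$ is not an integer, and let $n\ge4W$, with $W$ as in Proposition~\ref{prop:waring}. Then
\[
\liminf_{\tau\to\infty}\frac{\log R_p(1,n,\tau)}\tau\ge\frac n{2W}-2
\qquad\text{and}\qquad
\liminf_{\tau\to\infty}\frac{-\log\theta_p(2,n,\tau)}\tau\ge\frac n{2W}-2 .
\]
\end{theorem}

\begin{proof}
Let $K=\lfloor n/W\rfloor-1\ge3$. Let $\varphi(b_1,b_2)$ list the Taylor coefficients of $(1+b_1t+b_2t^2)^q$ up to order $K$. This is a polynomial map with rational coefficients. Its image spans $\R^{K+1}$, since $\varphi(b_1,0)=\bigl(\binom qjb_1^j\bigr)_j$ and no $\binom qj$ vanishes.

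Let $(\alpha,\beta)$ be uniform in the disc of radius $\frac12$. By rotation invariance,
\[
\E\bigl(1+t^2+\alpha(1-t^2)+2\beta t\bigr)^q=(1+t^2)^q\;\E(1+\alpha)^q .
\]
Factor out $(1+\alpha)^q$ on the left and absorb it into the density. This gives $(1+t^2)^q=\E(1+b_1t+b_2t^2)^q$, where $(b_1,b_2)=\bigl(\frac{2\beta}{1+\alpha},\frac{1-\alpha}{1+\alpha}\bigr)$ is bounded and has a density.

Fix a small rational $\delta\ne0$ of either sign. By Lemma~\ref{lem:cone}, there are $K+1$ rational quadratics $a_j$ with $a_j(0)=1$, and rational weights $w_j\ge0$, such that
\[
\sum_jw_ja_j(t)^q=(1+t^2)^q+\delta t^K+O(t^{K+1}).
\]
Write each $w_j$ as a sum of $W$ terms $v^r=(v^\sigma)^q$ with rational $v\ge0$. The products $v^\sigma a_j(t)$ form a vector of at most $n$ rational quadratics, whose $\ell_q$-norm is $1+t^2+\frac\delta qt^K+O(t^{K+1})$. Put $t=1/M$ and clear denominators. We obtain $f\in\Z^n$ and $g\in\Z$ of bit size $2\log M+O(1)$ such that $\norm f_q-g$ has the sign of $\delta$ and absolute value $O(M^{2-K})$. Here the constants depend on $p$ and $n$.

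If $\delta>0$, the inequality $f^Tx\ge gz+1$ is feasible over $\K_p^n$ and forces $z\ge1/(\norm f_q-g)$. If $\delta<0$, the system $f^Tx\ge gz$, $z\ge1$ is infeasible and has discrepancy at most $g-\norm f_q$. Letting $M\to\infty$, we find that both limits are at least $(K-2)/2\ge\frac n{2W}-2$.
\end{proof}

Together with Theorem~\ref{th:upper}, this gives the following dichotomy.

\begin{corollary}
For fixed $p$ and $m$, the quantity $\limsup_{\tau\to\infty}\tau^{-1}\log R_p(m,n,\tau)$ is bounded as a function of $n$ if and only if $q$ is an integer.
\end{corollary}

\section{Systems with Two Cone Constraints}\label{sec:two}

In Section~\ref{sec:lower}, the number of coordinates spent on each step of the iteration depends on $r$. Systems with several cones of different orders are studied in~\cite[Section~5]{BMM}. With one additional cone, linear constraints can express that the duality gap is zero, and six coordinates per step are enough.

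\begin{theorem}\label{th:two}
Let $p>2$, $N\ge1$ and $\tau\ge2$. There is a feasible system of $6N+2$ integer linear inequalities of bit size at most $\tau$, in the variables $(x,z)\in\K_p^{3N}$ and $(y,w)\in\K_q^{3N}$, all of whose solutions satisfy $\log w\ge(\tau-1)(p-1)^N-1$.
\end{theorem}

\begin{proof}
Let $t_0=2^{1-\tau}$. As $(t_1,\dots,t_N)$ varies, the vectors $(t_{i-1}-t_i,\,1+t_i,\,1-t_i)_{1\le i\le N}$ fill an affine space $x^0+L\subset\R^{3N}$, where $x^0$ corresponds to $t_1=\dots=t_N=0$. Let $x^*$ be its point of least $\ell_p$-norm. With $\psi(t)=|t|^{p-2}t$ and $t_{N+1}=t_N$, the parameters of $x^*$ satisfy
\[
\psi(t_{i-1}-t_i)=\psi(t_i-t_{i+1})+\psi(1+t_i)-\psi(1-t_i),\qquad1\le i\le N .
\]
If $t_N\le0$, backward induction gives $t_0\le\dots\le t_N\le0$, which is false. So $t_N>0$, and the same induction gives $t_0>\dots>t_N>0$. It follows that $t_i\le\psi(1+t_i)-\psi(1-t_i)\le t_{i-1}^{p-1}$, and hence $t_N\le t_0^{(p-1)^N}$.

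Now consider the system
\[
x-wx^0\in L,\qquad y\in L^\perp,\qquad y^Tx^0\ge z,\qquad x_{3N-1}-x_{3N}\ge1 .
\]
It consists of $3N$ equations and two inequalities, which can be written with integer coefficients of absolute value at most $2^{\tau-1}+1$. Every solution satisfies
\[
\norm x_p\le z\le y^Tx^0=y^Tx^*\le w\norm{x^*}_p .
\]
Therefore $x=wx^*$, and the last inequality reads $2wt_N\ge1$. Conversely, the gradient $y^*$ of $\norm\cdot_p$ at $x^*$ lies in $L^\perp$. So $(x,z,y)=w(x^*,\norm{x^*}_p,y^*)$ is a solution for large $w$.
\end{proof}

For $p=r\ge3$ this is $\tau r^{\Omega(N)}$, uniformly in $r$. It matches the general bound $\tau r^{O(N)}$ of~\cite{BR} up to the constant in the exponent.

\section{Application to Norm Minimization}\label{sec:app}

In~\cite[Section~6]{BMM}, minimum norm problems are solved by binary search on the optimal value. The next result shows that exponentially many bits may be needed to separate this value from $1$. It also shows that large solutions do not require the tangency used in Section~\ref{sec:lower}. Write $d_p(\A)=\min\{\norm x_p:x\in\A\}$.

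\begin{corollary}
For every rational $p>1$ with $p\ne2$ there is $c'_p>0$ with the following property. For all large $n$ and all $\tau\ge n^3$, there are affine spaces $\A^+,\A^-\subset\R^n$, given by integer equations of bit size at most $\tau$, such that
\[
1-\varepsilon\le d_p(\A^-)<1<d_p(\A^+)\le1+\varepsilon,\qquad\text{where }\log(1/\varepsilon)=\tau2^{c'_pn}.
\]
Moreover, there is an instance of~\eqref{eq:F} of size $(2n,n,\tau)$ that has a solution in the interior of $\K_p^n$, and all of whose solutions have $z\ge1/\varepsilon$.
\end{corollary}

\begin{proof}
Apply the construction of Theorem~\ref{th:all} with $m=n$ and bit size $\tau'=\lfloor\tau/n^2\rfloor\ge n$. Let $\A$ be the set of $x$ such that $(x,1)$ solves~\eqref{eq:system}. The only point of $\A$ in the unit $\ell_p$-ball is $x^*$, and $0<c^Tx^*\le2^{-\tau'2^{c_pn}}$.

If $c^Tx$ were constant on $\A$, Cramer's rule would make its value a rational of bit size $O(n\tau')$, which is impossible for large $n$. So $\A$ has an integer direction $v$ of bit size $O(n\tau')$ with $c^Tv\ne0$. The space $\A^+=\{x\in\A:c^Tx=0\}$ does not contain $x^*$, but it contains $x^*-(c^Tx^*/c^Tv)v$. For small enough $c_p'$, this gives $1<d_p(\A^+)\le1+\varepsilon$.

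The same argument for $q$ gives an affine space $\mathcal B$ with $d_q(\mathcal B)=1+\eta$ and $0<\eta\le\varepsilon$. Let
\[
\A^-=\{x:x^Ty=1\text{ for all }y\in\mathcal B\}.
\]
This space is given by at most $n$ equations of bit size $O(n\tau')\le\tau$. By norm duality, $d_p(\A^-)=1/(1+\eta)$. Finally, the linear system $x\in(z+1)\A^-$ has a solution with $\norm x_p\le z$ exactly when $z\ge1/\eta$. It has one with $\norm x_p<z$ when $z>1/\eta$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For every rational order other than $2$, one $p$-order cone is enough to force doubly exponentially large solutions and doubly exponentially small discrepancies. For fixed $p$, the bounds of~\cite{BMM} on their logarithms can be lowered to $\tau2^{O(n)}$, and when $m\ge n$ only the constant in this exponent can be improved. In particular, any method that writes down a solution or a valid radius in binary needs $\tau2^{\Omega(\min\{m,n\})}$ bits in the worst case. We do not claim lower bounds on the number of arithmetic operations needed to decide feasibility.

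Two gaps remain. The first is the exact base of the exponential. In the range of Theorem~\ref{th:base} it lies between $\frac{r-3}2$ and $r-1$, but for general $p$ our constant $c_p$ is small, and we do not know whether one cone can force the growth $r^{\Omega(n)}$ that two cones do. The second concerns $m$ much smaller than $n$ when $q$ is not an integer. For fixed $m$, our lower bound is linear in $n$ and our upper bound is exponential. For $m=1$ and $p=3$ the question is how small a positive value of $\sum_j|f_j|^{3/2}-g^{3/2}$ can be, which is a case of the separation problem for sums of square roots~\cite{KS,QW}.

\end{document}
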